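# The Perceptron algorithm versus all additive algorithms: tight mistake bounds when few vectors are stored

Claude

*Autonomous unpublished manuscript*

## Abstract

Kivinen, Warmuth and Auer showed that the Perceptron algorithm can make $\Omega(kN)$ mistakes on monotone disjunctions of at most $k$ out of $N$ variables, while other additive algorithms make only $O(N)$. We determine how much memory this saving requires. For deterministic additive algorithms that store $m\le N$ linear combinations of instances, with arbitrary coefficients and thresholds, the optimal mistake bound is $\Theta(N+k(N-m))$ whenever $k\le\max\{N-m,\sqrt N\}$. If $k=o(N)$ and $2\le m=o(N)$, it is $(1+o(1))kN$. We also show that no kernel removes the factor $k$ when $m\le N/(40k)$: every algorithm that stores $m$ linear combinations of kernel functions, randomized or not, can be forced to make $\Omega(kN)$ mistakes in expectation. For permutation invariant kernels and zero initialization, a bound of $\Omega(kN/\log N)$ persists for $m$ up to a small constant times $N/\log N$.

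*Keywords:* Perceptron algorithm; Additive algorithms; Mistake bounds; Limited memory; Kernels

## 1. Introduction

We consider on-line prediction of a monotone disjunction of at most $k$ out of $N$ Boolean variables. Littlestone's algorithm Winnow [13], which updates its weights multiplicatively, makes $O(k\log N)$ mistakes on this problem. Kivinen, Warmuth and Auer [11] compared it with the *additive* algorithms, whose weight vectors have the form

$$w_t=w_1+\sum_{j<t}\alpha_{t,j}x_j, \tag{1}$$

where $x_1,x_2,\dots$ are the instances. They proved a lower bound of $\Omega(N)$ mistakes for all additive algorithms. For the Perceptron algorithm with zero initial weights and a constant learning rate, they proved the larger bound $2k(N-k+1)$.

The larger bound does not extend to the whole class, since [11] also gives an additive algorithm with at most $2N-k$ mistakes. That algorithm keeps a basis for the span of all past instances, which may take $N$ vectors. The Perceptron algorithm keeps one. Between these extremes lie adaptive learning rates, momentum, averaging, buffers of stored instances, and sketched second-order updates [15]. We ask how far into this range the bound $\Omega(kN)$ reaches.

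We allow an algorithm to store $m$ vectors. After each trial it may replace them by any $m$ linear combinations of the stored vectors and the current instance. The coefficients and thresholds may be arbitrary functions of the entire history. Our main lower bound is that every deterministic algorithm of this kind, with any initial weight vector, can be forced to make

$$(1-o(1))\,k(N-m)$$

mistakes when $k=o(N-m)$. In particular, storing 99 percent of a basis saves at most a constant factor over the Perceptron algorithm.

Two algorithms complement this bound. The first stores two vectors and makes $kN+O(\sqrt{kN})$ mistakes, so the leading constant is exact for $k=o(N)$ and $2\le m=o(N)$. The second stores $m$ vectors and makes $O(N+k(N-m))$ mistakes. Hence, for $k\le\sqrt N$, a mistake bound of $O(N)$ is possible if and only if $m=N-O(N/k)$.

One may also try to escape the lower bound by introducing nonlinear features, that is, by using a kernel. For every kernel we prove a lower bound of order $N\min\{k,N/m\}$, provided that $m\le N/40$. It holds even for randomized algorithms facing a sequence fixed in advance. Thus no combination of features, learning rates and momentum improves the order $kN$. For permutation invariant kernels, such as the polynomial and Gaussian kernels, and zero initialization, we allow $m$ up to a small constant times $N/\log N$ and lose only a factor $\log N$.

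Earlier lower bounds for arbitrary kernels use the dimension of the span of the instances; see Warmuth and Vishwanathan [19] and Kamath, Montasser and Srebro [10]. For disjunctions, such an argument alone cannot give more than $O(N)$. Recent bounds for rotation invariant algorithms apply beyond $N$ examples, but rely on noisy labels [9, 18]. Our sequences are noise-free. The budget lower bound of Dekel, Shalev-Shwartz and Singer [8] limits the number of instances in the hypothesis, whereas each of our stored vectors may combine arbitrarily many. Finally, there are lower bounds in terms of bits of memory for linear prediction and convex optimization [3, 7, 16]. The obstacle here is different. Winnow itself keeps a single vector, and our learners may remember everything when they choose their coefficients.

Section 2 defines the model. Section 3 proves the main lower bound, and Section 4 gives the two algorithms. Section 5 treats kernels, and Section 6 lists what remains open.

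## 2. The prediction model and stored vectors

### 2.1. Trials and mistakes

We use the model of [11]. At trial $t$ the learner first chooses a weight vector $w_t\in\mathbb R^N$ and a threshold $\theta_t$. It then receives an instance $x_t\in\{0,1\}^N$, predicts $1$ if $w_t\cdot x_t\ge\theta_t$ and $0$ otherwise, and is told the outcome $y_t$. A *mistake* is a trial in which the prediction differs from $y_t$.

Every trial sequence in this paper has a *target* $u\in\{0,1\}^N$ with at most $k$ ones, such that $y_t=1$ exactly when $u\cdot x_t\ge1$. The variables with $u_i=1$ are *relevant*. We assume $N\ge2$ and $1\le k,m\le N$.

We write $e_j$ for the $j$th unit vector, $\mathbf 1$ for the all-ones vector, and $\|\cdot\|$ for the Euclidean norm. For a set $I$ of indices, we identify $\mathbb R^I$ with the vectors that vanish outside $I$.

### 2.2. Additive algorithms with few stored vectors

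**Definition 1.** An algorithm is *additive with $m$ stored vectors* if it has a fixed initial vector $w_1$ and maintains linear subspaces $V_t\subseteq\mathbb R^N$, determined by the trials before $t$, such that

$$V_1=\{0\},\qquad V_{t+1}\subseteq V_t+\mathbb Rx_t,\qquad \dim V_t\le m,\qquad w_t\in w_1+V_t .$$

We denote by $M(N,k,m)$ the smallest worst-case number of mistakes of a deterministic algorithm of this kind.

For $m=N$ we get all algorithms of the form (1). The case $m=1$ includes every update $w_{t+1}=w_t+\alpha_tx_t$, however $\alpha_t$ and $\theta_t$ are chosen. Momentum or averaging needs one more vector. A buffer of $s$ instances, or a sketch whose $s$ rows are combinations of instances, needs $s$ more.

## 3. A lower bound for additive algorithms with few stored vectors

The adversary works in $k$ phases, one for each relevant variable. During a phase it maintains a vector that is orthogonal to every weight vector available to the learner, and it rounds this vector to obtain instances.

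Fix $0<\varepsilon\le1/37$, an index $i$, and a set $I$ of indices not containing $i$. Put

$$o=\frac12\Bigl(e_i+\sum_{j\in I}e_j\Bigr),\qquad \kappa=\Bigl(\frac{1+12\varepsilon}{1-3\varepsilon}\Bigr)^2<4 .$$

**Definition 2.** A *certificate* for a subspace $V$ is a vector $c=e_i+\zeta$, with $\zeta\in\mathbb R^I$ and $\|\zeta\|_\infty\le2\varepsilon$, that is orthogonal to $V$, $w_1$ and $o$.

We use a standard fact about polytopes. If a cube $[-1,1]^I$ meets an affine subspace of codimension at most $s$, then every vertex of the intersection has all but at most $s$ coordinates equal to $\pm1$. Rounding by this fact goes back to Beck and Fiala [1]. We also borrow from discrepancy theory the device of freezing a coordinate once it becomes large [1, 14].

**Lemma 3.** *Let $2\varepsilon^{-2}\le r\le|I|-m-3-\varepsilon^{-3}$. Suppose that $V_t$ has a certificate $c$ with $\|c\|^{-2}\ge\varepsilon$. Then there is an instance $x_t$, vanishing outside $I\cup\{i\}$, on which the prediction differs from $x_{t,i}$, and for which $V_t+\mathbb Rx_t$ has a certificate $c'$ with*

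$$\|c'\|^{-2}\ge\|c\|^{-2}-\kappa/r .$$

**Proof.** Write $c=e_i+\zeta$ and $g=\|c\|^2$, so that $1\le g\le1/\varepsilon$. The set $H=\{j\in I:|\zeta_j|>\varepsilon\}$ has at most $\varepsilon^{-3}$ elements. Let $L$ be the space of vectors in $\mathbb R^I$ that vanish on $H$ and are orthogonal to $V_t$, $w_1$, $o$ and $\zeta$. Then $\dim L\ge r$. Choose a vertex $\xi$ of $L\cap[-1,1]^I$. At least $\dim L$ of its coordinates are $\pm1$, so $\|\xi\|^2\ge r$.

We first construct the instance. The point $z=\zeta+(1-2\varepsilon)\xi$ lies in $[-1,1]^I$ and satisfies

$$w_t\cdot(e_i+z)=0,\qquad c\cdot(e_i+z)=g,\qquad \xi\cdot(e_i+z)=(1-2\varepsilon)\|\xi\|^2 .$$

Hence these three equations have a solution in $[-1,1]^I$ with at most three coordinates different from $\pm1$. Round each of those coordinates to $\pm1$ in a direction that does not increase $w_t\cdot z$, and let $q=e_i+z$ for the rounded $z$. Each rounded coordinate moves by at most $2$, and $\varepsilon\|\xi\|^2\ge6$. Therefore

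$$w_t\cdot q\le0,\qquad |c\cdot q-g|\le12\varepsilon,\qquad \xi\cdot q\ge(1-3\varepsilon)\|\xi\|^2. \tag{2}$$

The vectors $x^+=o+q/2$ and $x^-=o-q/2$ are binary, with $x^+_i=1$ and $x^-_i=0$. By (2) we have $w_t\cdot x^+\le w_t\cdot x^-$, so no threshold gives prediction $1$ on $x^+$ and $0$ on $x^-$. Let $x_t$ be one of the two on which the prediction is wrong.

We now repair the certificate. Put

$$\gamma=\frac{c\cdot q}{\xi\cdot q},\qquad c'=c-\gamma\xi .$$

Then $c'$ is orthogonal to $V_t$, $w_1$, $o$ and $q$, and hence to $x_t$. By (2),

$$|\gamma|\le\frac{\sqrt\kappa\,g}{\|\xi\|^2}\le\frac2{\varepsilon r}\le\varepsilon .$$

The coordinates in $H$ do not change. The other coordinates in $I$ have absolute value at most $\varepsilon$ and change by at most $\varepsilon$. Thus $c'$ is a certificate.

Finally, $\xi$ is orthogonal to $c$, so $0\le\|c'\|^2-g=\gamma^2\|\xi\|^2\le\kappa g^2/r$. It follows that $1/g-\|c'\|^{-2}\le\kappa/r$. □

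**Theorem 4.** *Let $m<N$ and $\varepsilon=\max\{(N-m)^{-1/4},\sqrt{k/(N-m)}\}$. Then*

$$M(N,k,m)\ge(1-37\varepsilon)\,k(N-m).$$

**Proof.** We may assume $\varepsilon<1/37$. Write $d=N-m$ and $b=\lceil1/\varepsilon\rceil$. Choose disjoint blocks $B_1,\dots,B_k$ of $2b+1$ variables each. Together they contain at most $3k/\varepsilon\le3\varepsilon d$ variables. Let $W$ be the set of remaining variables. Sort each block by the initial weights $w_{1,j}$, and take as the target the disjunction of the $k$ middle variables.

In phase $p$, let $i$ be the middle variable of $B_p$ and let $I=W\cup(B_p\setminus\{i\})$. All instances of this phase vanish outside $I\cup\{i\}$, so their outcomes equal their $i$th coordinates. Since $3\le\varepsilon^{-3}\le\varepsilon d$, the number $r=(1-5\varepsilon)d$ satisfies both conditions of Lemma 3.

We need a certificate with which to start the phase. Let $a^-$ be the average of the unit vectors of the $b$ variables that precede $i$ in $B_p$. Let $a^+$ be the corresponding average for the $b$ variables that follow it. Since $w_1\cdot a^-\le w_{1,i}\le w_1\cdot a^+$, there is $\lambda\in[0,1]$ such that

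$$c=e_i-\lambda a^--(1-\lambda)a^+$$

is orthogonal to $w_1$. Its coordinates sum to zero, so it is orthogonal to $o$. All earlier instances vanish on $B_p$, so it is also orthogonal to the stored space. Its coordinates in $I$ have absolute value at most $1/b\le\varepsilon$. Thus $c$ is a certificate, and $\|c\|^{-2}\ge1/(1+\varepsilon)\ge1-\varepsilon$.

A certificate for $V_t+\mathbb Rx_t$ is also one for $V_{t+1}$. We can therefore apply Lemma 3 repeatedly, as long as $\|c\|^{-2}\ge\varepsilon$. The number of mistakes forced in the phase is at least

$$\frac{(1-2\varepsilon)r}{\kappa}\ge(1-2\varepsilon)(1-5\varepsilon)(1-3\varepsilon)^2(1-12\varepsilon)^2d\ge(1-37\varepsilon)d .$$

Summing over the $k$ phases proves the theorem. □

## 4. Algorithms that match the lower bound

Both algorithms in this section start from the zero weight vector and update only after mistakes.

### 4.1. Two stored vectors

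Every instance is at distance $\sqrt N/2$ from the center of the cube, so centering the instances shortens the Perceptron's steps. The center need not lie in the span of the instances. We use in its place a running average $p$ of the negative instances.

Let $\eta=2/N$ and $\alpha=1/(4\sqrt{kN})$. Start with $w=p=0$, and always use the threshold $w\cdot p+1/2$. After a mistake on $(x,y)$, put $\xi=x-p$ and update as follows:

- If $y=1$, replace $w$ by $w+\eta\xi$.
- If $y=0$, replace $w$ by $w-\eta\xi$ and $p$ by $p+\alpha\xi$.

The stored space is the span of $w$ and $p$.

**Theorem 5.** $M(N,k,2)\le kN+11\sqrt{kN}+10$.

**Proof.** Let $u$ be the target, and put $\delta=w-u$ and $s=p-\mathbf 1/2$. We always have $u\cdot p=0$. Hence a mistake with $y=1$ has $\delta\cdot\xi\le-1/2$, and a mistake with $y=0$ has $\delta\cdot\xi\ge1/2$. Also $\|\xi+s\|^2=N/4$, so $\|\xi\|^2+2\xi\cdot s\le N/4$.

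Consider the potential

$$\Phi=\|\delta\|^2+2\eta\,\delta\cdot s+\frac{2\eta^2}{\alpha}\|s\|^2\ge\|\delta+\eta s\|^2\ge0 .$$

An update with $y=1$ changes it by

$$2\eta\,\delta\cdot\xi+\eta^2(\|\xi\|^2+2\xi\cdot s)\le-\frac1N ,$$

and an update with $y=0$ changes it by

$$-2\eta(1-\alpha)\,\delta\cdot\xi+\eta^2(\|\xi\|^2+2\xi\cdot s)\le-\frac{1-2\alpha}N .$$

Initially $\Phi\le k+2k/N+2/(\alpha N)$. Since $\alpha\le1/4$ and $k\le\sqrt{kN}$, the number of mistakes is at most

$$(kN+2k+2/\alpha)(1+4\alpha)\le kN+11\sqrt{kN}+10 .$$

This is the claimed bound. □

### 4.2. Many stored vectors

Put $n=N-m+1$ and fix a set $J$ of $n$ indices. If the learner could store the unit vectors outside $J$, only $n$ weights would be constrained. These unit vectors need not be available. Instead, the learner steers a stored subspace $U$ towards their span by discarding only directions in $\mathbb R^J$.

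The algorithm keeps a subspace $U$ of dimension at most $m-1$ and one further stored vector $v$. It also keeps an estimate $a\in[0,\infty)^N$ of the target, which serves only to choose coefficients. Initially $U=\{0\}$, $v=0$ and $a=(k/N)\mathbf 1$. With $P_U$ denoting orthogonal projection onto $U$, the hypothesis is

$$w=v+P_U(a-v),\qquad\theta=1/2 .$$

The pair $(a,v)$ is updated by Bregman projections [5]. Let $\psi(s,t)=s\ln(s/t)-s+t$, with $\psi(0,t)=t$ and $\psi(s,0)=\infty$ for $s>0$. We use the divergence

$$\Delta\bigl((a',v'),(a,v)\bigr)=\sum_{j=1}^N\psi(a'_j,a_j)+n\|a'-a\|^2+n\|v'-v\|^2 ,$$

which combines the usual potentials for Winnow and the Perceptron algorithm. After a mistake on $(x,y)$, let $\rho=x-P_Ux$ and make one of two steps.

- *Subspace step*, if $\|\rho\|^2>4n$. Replace $U$ by $U+\mathbb Rx$. If its dimension is now $m$, choose a nonzero $g\in U\cap\mathbb R^J$ and replace $U$ by $U\cap g^\perp$. Such a $g$ exists because $m+n>N$.
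- *Projection step*, otherwise. Let $C$ be the set of pairs $(a',v')$ with $a'\ge0$ and $(a'-v')\cdot\rho=0$ that also satisfy $a'\cdot x\ge1$ if $y=1$, and $a'\cdot x=0$ if $y=0$. Replace $(a,v)$ by the minimizer of $\Delta(\cdot,(a,v))$ over $C$.

Membership in $C$ depends on $v'$ only through $v'\cdot\rho$. Hence a projection step changes $v$ by a multiple of $\rho\in U+\mathbb Rx$. The spaces $U+\mathbb Rv$ therefore satisfy Definition 1.

**Lemma 6.** *There are at most $2N$ subspace steps.*

**Proof.** Define a second inner product by

$$\langle z,z'\rangle_*=\frac Nn\sum_{j\in J}z_jz'_j+\sum_{j\notin J}z_jz'_j .$$

Take a basis of $U$ that is orthonormal for the usual inner product. Let $D(U)$ be the determinant of its Gram matrix for the second inner product, with $D(\{0\})=1$. The eigenvalues of this matrix lie in $[1,N/n]$, and at most $n$ of them differ from $1$. Thus

$$1\le D(U)\le(N/n)^n\le2^N .$$

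Adjoining $x$ multiplies $D(U)$ by $\operatorname{dist}_*(x,U)^2/\|\rho\|^2$. Since $\langle x,x\rangle_*\le2N$, this factor is at most $N/(2n)$. A vector $g\in\mathbb R^J$ has the same orthogonal complement for both inner products, so removing it divides $D(U)$ by exactly $N/n$. Hence a step that both adjoins and removes a direction at least halves $D(U)$.

Every subspace step after the first $m-1$ is of this kind. There can be at most $N$ of them. □

**Theorem 7.** $M(N,k,m)\le130N+384\,k(N-m+1)$.

**Proof.** Let $u$ be the target and $\bar u=(u,u)$. The initial divergence of $\bar u$ from $(a,v)$ is at most

$$k\ln(N/k)+k+2kn+kn\le N+3kn .$$

Subspace steps leave this divergence unchanged. We show that each projection step reduces it by at least $1/128$. The theorem then follows from Lemma 6.

Consider a projection step from $\pi=(a,v)$ to $\pi'=(a',v')$. The set $C$ is closed and convex and contains $\bar u$, and $\Delta(\bar u,\pi)$ is finite by induction. Since $\Delta(\cdot,\pi)$ has compact sublevel sets, the minimizer exists.

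By minimality, the right derivative of $s\mapsto\Delta(\pi'+s(\bar u-\pi'),\pi)$ at $0$ is nonnegative. This rules out $a'_j=0<u_j$, which would make the derivative $-\infty$. The derivative then equals $\Delta(\bar u,\pi)-\Delta(\bar u,\pi')-\Delta(\pi',\pi)$. It therefore suffices to prove $\Delta(\pi',\pi)\ge1/128$.

Observe that $(a-w)\cdot x=(a-v)\cdot\rho$. Suppose first that this number has absolute value at least $1/4$. Since $(a'-v')\cdot\rho=0$, the Cauchy–Schwarz inequality gives

$$\|a'-a\|^2+\|v'-v\|^2\ge\frac{1/16}{2\|\rho\|^2}\ge\frac1{128n},$$

as required.

Otherwise $|a\cdot x-w\cdot x|<1/4$. The log-sum inequality gives $\Delta(\pi',\pi)\ge\psi(a'\cdot x,a\cdot x)$. If $y=1$, then $a\cdot x<3/4$ and $a'\cdot x\ge1$, so this is at least $\psi(1,3/4)>1/128$. If $y=0$, then $a\cdot x>1/4$ and $a'\cdot x=0$, so it is at least $1/4$. □

We can now combine the upper and lower bounds.

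**Corollary 8.**

(i) *If $k\le\max\{N-m,\sqrt N\}$, then $M(N,k,m)=\Theta(N+k(N-m))$, with absolute constants.*

(ii) *If $k=o(N)$ and $2\le m=o(N)$, then $M(N,k,m)=(1+o(1))kN$.*

**Proof.** Part (ii) follows from Theorems 4 and 5. The upper bound in (i) follows from Theorem 7.

By [11, Theorem 12], every additive algorithm on $2^s$ variables, $s\ge1$, can be forced to make $2^{s-1}$ mistakes with a single relevant variable. Hence $M(N,k,m)\ge N/4$. Put $d=N-m$. If $d<k\le\sqrt N$, or if $d<74^4$, then $kd=O(N)$ and we are done. Otherwise $k\le d$, and we apply Theorem 4 with $k'=\min\{k,\lfloor d/74^2\rfloor\}=\Omega(k)$ relevant variables. Then $\varepsilon\le1/74$, which gives at least $k'd/2$ mistakes. □

## 5. Lower bounds for algorithms with kernels

**Definition 9.** A *kernel algorithm with $m$ stored functions* fixes a function $K:\{0,1\}^N\times\{0,1\}^N\to\mathbb R$ before the first trial. It maintains linear spaces $V_t$ of real functions on $\{0,1\}^N$, determined by the trials before $t$, such that

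$$V_{t+1}\subseteq V_t+\mathbb R\,K(x_t,\cdot),\qquad\dim V_t\le m .$$

Before seeing $x_t$ it chooses $f_t\in V_t$ and $\theta_t$. It predicts $1$ exactly when $f_t(x_t)\ge\theta_t$.

The initial space $V_1$ is arbitrary, and $K$ need not be symmetric or positive semidefinite. All choices, including that of $K$, may be randomized. Both proofs below use a random trial sequence that does not depend on the algorithm. We may therefore fix the algorithm's random choices during the analysis, and obtain a single hard sequence by averaging.

### 5.1. Arbitrary kernels

Let $Z$ be a linear space of functions on $\{0,1\}^Q$. For $j\in Q$, let $\operatorname{err}(Z,j)$ be the least probability, for uniform $x$, that a thresholded function from $Z$ disagrees with $x_j$. The next lemma is a counting argument of the kind used in [2, 10].

**Lemma 10.** *If $|Q|=n$ and $\dim Z\le n/10$, then $\frac1n\sum_{j\in Q}\operatorname{err}(Z,j)\ge1/10$.*

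**Proof.** Choose a best thresholded function for each $j$, and let $\hat x\in\{0,1\}^Q$ list their predictions on $x$. The vector $\hat x$ records on which sides of $n$ fixed hyperplanes in $\mathbb R^{\dim Z}$ a point lies. It therefore takes at most $\sum_{s\le n/10}\binom ns\le2^{nh(1/10)}$ values, where $h$ is the binary entropy function.

Let $\bar e$ be the average error. The vector $x$ is determined by $\hat x$ and $x\oplus\hat x$. Subadditivity of entropy and concavity of $h$ give $n\le nh(1/10)+nh(\bar e)$. Since $h(1/10)<1/2$, we get $\bar e>1/10$. □

To apply this lemma in every phase, we must deal with the functions stored during earlier phases. They may be tailored to a small block of candidates for the next relevant variable. The idea is to partition all active variables into such blocks and to grant the learner a tailored space for every block at once.

**Theorem 11.** *For every kernel algorithm with $m$ stored functions there is a trial sequence on which its expected number of mistakes is at least*

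$$\frac N{800}\,\min\Bigl\{k,\Bigl\lfloor\frac N{40m}\Bigr\rfloor\Bigr\}.$$

**Proof.** Put $r=20m$ and $\ell=\lfloor N/(2r)\rfloor$, and assume $\ell\ge1$. Let $n=\ell r$ and $k'=\min\{k,\ell\}$, so that $N/4\le n\le N/2$.

Choose uniformly at random disjoint sets of variables $W,B_1,\dots,B_{k'}$ with $|W|=n-r$ and $|B_p|=r$. Independently choose a uniform element $i_p$ of each $B_p$. These are the relevant variables. Phase $p$ consists of $n/20$ independent instances, uniform on the variables in $W\cup B_p$ and zero elsewhere. Their outcomes are their $i_p$th coordinates.

Fix a trial $t$ in phase $p$ and condition on the set $Q=W\cup B_p$. Restrict all functions to $\{0,1\}^Q$. Let $V$ be the stored space at the start of the phase. Let $U$ be the span of the functions $K(x_s,\cdot)$ for the earlier trials $s$ of the phase. Then $f_t\in V+U$. Given $Q$, the following hold:

- The block $B_p$ is a uniform $r$-element subset of $Q$.
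- The space $U$ is independent of $(B_p,V)$, because the distribution of the instances of the phase depends only on $Q$.
- Given $B_p$, $V$ and $U$, the index $i_p$ is uniform in $B_p$, because earlier phases vanish on $B_p$.
- The instance $x_t$ is uniform, and independent of $i_p$ and of all earlier trials.

The conditional probability of a mistake at trial $t$ is therefore at least

$$\mu=\mathbb E\Bigl[\frac1r\sum_{j\in B_p}\operatorname{err}(V+U,j)\Bigr].$$

Independently of $U$, choose a uniform partition of $Q$ into $r$-element sets $B^1,\dots,B^\ell$. For each $s$, draw $V^s$ from the conditional distribution of $V$ given $B_p=B^s$. Each triple $(B^s,V^s,U)$ has the same distribution as $(B_p,V,U)$. The space $Z=U+V^1+\dots+V^\ell$ has dimension at most $n/20+\ell m=n/10$. By Lemma 10,

$$\mu=\mathbb E\Bigl[\frac1n\sum_{s=1}^{\ell}\sum_{j\in B^s}\operatorname{err}(V^s+U,j)\Bigr]\ge\mathbb E\Bigl[\frac1n\sum_{j\in Q}\operatorname{err}(Z,j)\Bigr]\ge\frac1{10}.$$

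There are $k'n/20\ge k'N/80$ trials, and the theorem follows. □

For $2\le m\le N/(40k)$, Theorem 5 shows that this bound is tight up to a constant, and that the ordinary dot product is an optimal kernel in the same sense.

The theorem also limits margins. Suppose that an embedding of the cube into a unit ball separates all disjunctions of at most $k$ variables with margin $\gamma$. The kernel Perceptron algorithm then makes $O(\gamma^{-2})$ mistakes with one stored function, so $\gamma=O(1/\sqrt{kN})$. For $k=N$ this consequence already follows from the disjointness bound of Braverman and Moitra [4] and the equivalence of margin and discrepancy [12].

### 5.2. Permutation invariant kernels

A kernel is *permutation invariant* if $K(x,x')$ is unchanged when the same permutation is applied to the coordinates of $x$ and $x'$. It then depends only on $\|x\|^2$, $\|x'\|^2$ and $x\cdot x'$.

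We use the following standard result [17, Theorem 6.8]. There is an absolute constant $C$ such that, for any class of VC dimension at most $D$, minimizing the empirical error on $CD$ independent examples gives expected error within $1/10$ of the best in the class.

**Theorem 12.** *There is a constant $c>0$ such that the following holds for all large $N$ and all $m\le cN/\ln N$. For every kernel algorithm with $m$ stored functions, a permutation invariant kernel and $V_1=\{0\}$, there is a trial sequence on which it makes $\Omega(kN/\log N)$ mistakes in expectation.*

**Proof.** We may assume $k\le N/8$. Encode a sign by a pair of variables, set to $(1,0)$ for $+1$ and $(0,1)$ for $-1$. Reserve $n=\lfloor N/4\rfloor$ pairs for use in all $k$ phases, and two private pairs for each phase. The first private variable of each phase is relevant.

A phase has $\lfloor cN/\ln N\rfloor$ independent instances. Each encodes a uniform $z\in\{\pm1\}^n$ on the common pairs and a uniform sign $\sigma$ on both private pairs, and is zero elsewhere. Predicting the outcome amounts to predicting $\sigma$.

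Condition on the stored space $V$ at the start of a phase. Earlier instances vanish on the private pairs, so by invariance the functions in $V$ depend on $z$ but not on $\sigma$. Within the phase, the kernel is a function of $z\cdot z'+2\sigma\sigma'$. After the instances $(z_t,\sigma_t)$, $t\le T$, of the phase, the prediction on $(z,\sigma)$ is thus a function of the *record*

$$R(z,\sigma)=\bigl(z,\ (z\cdot z_t+2\sigma\sigma_t)_{t\le T}\bigr).$$

This function thresholds a linear combination of at most $m+T$ fixed functions of the record. It therefore belongs to a class of VC dimension at most $m+T+1$ that does not depend on the $(z_t,\sigma_t)$. Let $\bar e$ be the expectation of the least error in this class. It suffices to show $\bar e\ge1/3$.

Draw $\ell=C(m+T+1)$ auxiliary instances. Let $\mathcal I$ consist of their records and labels, all the $\sigma_t$, and the product of the coordinates of each $z_t$. Empirical error minimization yields a predictor, determined by $\mathcal I$, with expected error at most $\bar e+1/10$ on a new record. We show that every predictor determined by $\mathcal I$ has expected error at least $1/2-o(1)$.

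Given $\mathcal I$, the $z_t$ are independent, and each is uniform on a set $A_t$. This set is one of at most $2(n+1)^\ell\le e^{n/32}$ cells into which the auxiliary instances and the coordinate product divide $\{\pm1\}^n$, if $c$ is small enough. With probability $1-o(1)$, every $A_t$ therefore has density at least $e^{-n/16}$. Fix such an $\mathcal I$. By Hoeffding's inequality, two independent uniform elements of $A_t$ have Hamming distance $\tau<n/4$ with probability at most $e^{-n/16}$.

For fixed $z$ and $t$, the possible values of $z\cdot z_t$ lie in one residue class modulo $4$. List their probabilities along this class as $(p_j)_{j\in\mathbb Z}$, and put $\hat p(\omega)=\sum_jp_je^{\mathrm i\omega j}$. For $|\omega|\le\pi$,

$$\mathbb E_z|\hat p(\omega)|^2=\mathbb E\bigl[\cos(\omega/2)^\tau\bigr]\le e^{-\omega^2n/32}+e^{-n/16}.$$

Let $\beta=\max_j|p_{j+1}-2p_j+p_{j-1}|$. Fourier inversion gives $\beta\le\int_{-\pi}^{\pi}\omega^2|\hat p(\omega)|\,d\omega$, and so $\mathbb E_z\beta=O(n^{-3/2})$.

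We claim that $(\sqrt{p_j}-\sqrt{p_{j+1}})^2\le4\beta$, a discrete form of Glaeser's inequality. By symmetry, suppose $\delta=p_j-p_{j+1}>0$. For $0\le s\le\delta/(2\beta)$ we have $p_{j+s}-p_{j+s+1}\ge\delta/2$. Hence $p_j\ge\delta^2/(4\beta)$, and $(\sqrt{p_j}-\sqrt{p_{j+1}})^2\le\delta^2/p_j\le4\beta$.

Apply the claim to the $O(\sqrt{n\ln n})$ terms that involve a value $|z\cdot z_t|\le2\sqrt{n\ln n}$. The remaining terms total $O(n^{-2})$ on average over $z$, by Hoeffding's inequality. Thus

$$\mathbb E_z\sum_j(\sqrt{p_j}-\sqrt{p_{j+1}})^2=O(\sqrt{\ln n}/n).$$

Changing $\sigma$ shifts the $t$th entry of the record by $4$. The sum above is therefore the squared Hellinger distance between the two distributions of that entry. Squared Hellinger distance is subadditive over independent entries, and $T\sqrt{\ln n}/n=o(1)$. Hence the distributions of the record for $\sigma=1$ and $\sigma=-1$ have total variation distance $o(1)$. This gives $\bar e+1/10\ge1/2-o(1)$, as required. □

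## 6. Discussion and remaining questions

The factor $k$ between the Perceptron algorithm and the best additive algorithm is a consequence of limited storage. Learning rates, thresholds and initial weights cannot remove it. For $k\le\sqrt N$, reaching $O(N)$ mistakes requires storing all but $O(N/k)$ dimensions. In particular, a sketched version of the second-order Perceptron algorithm [6] that satisfies Definition 1 with $m\le N/2$ still makes $\Omega(kN)$ mistakes in the worst case.

Our bounds leave three gaps. First, when $N-m$ is much smaller than $k$, they place $M(N,k,m)$ only between the orders $N+(N-m)^2$ and $N+k(N-m)$. Second, we do not know whether the leading constant of Theorem 4 is attained when $m=1$, or when $m$ is a constant fraction of $N$. Third, Theorem 11 weakens once $m$ exceeds the order $N/k$. Theorem 12 shows that, with zero initialization, permutation invariant kernels gain at most a logarithmic factor up to $m=cN/\ln N$. We do not know whether some other kernel gains more.
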